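# An accelerated level method with optimal oracle exponents for isotropic total variation reconstruction in dimensions two to seven

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linearized augmented Lagrangian methods can reach the rate $\mathcal O(1/k^2)$ for strongly convex objectives. This paper determines how much acceleration is possible for isotropic total variation, which is not strongly convex. Signals are functions on the unit cube of $\mathbb R^d$ with values in $[0,1]$. The cost $k$ counts only products with the measurement operator and first-order evaluations of a smooth term, and the data and a Lagrange multiplier are assumed bounded. For $d=2$ we prove that the optimal worst-case rate is $k^{-5/3}$ under linear constraints and $k^{-10/3}$ for regularized smooth minimization, up to logarithmic factors. The classical rates are $k^{-1}$ and $k^{-2}$. For $3\le d\le7$ the two exponents are $1+\frac{2}{3(d-1)}$ and twice that number, up to an arbitrarily small loss. The upper bounds are deterministic and independent of the number and conditioning of the measurements. The lower bounds hold for randomized methods.

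**Keywords:** Total variation, Accelerated convergence rate, Oracle complexity, Signal reconstruction

**Mathematics Subject Classification (2010):** 65Y20, 90C25, 49Q20

## 1 Introduction

Let $\Omega=(0,1)^d$ with $d\ge2$, and let $\mathcal H=L^2(\Omega)$, whose elements are extended by zero outside $\Omega$. The spaces $\mathcal H$ and $\mathbb R^n$ carry their usual inner products and norms. We study the problem

$$\min_{x\in\mathcal H}\ \theta(x):=f(x)+p(x)\qquad\text{s.t. } Ax=b. \tag{1.1}$$

Here $A:\mathcal H\to\mathbb R^n$ is bounded and linear, and $p$ is convex with an $L$-Lipschitz gradient. The regularizer is $f(x)=\mathrm{TV}(x)$ if $0\le x\le1$ and $f(x)=+\infty$ otherwise, where

$$\mathrm{TV}(x)=\sup\Big\{\int x\operatorname{div}z:\ z\in C_c^1(\mathbb R^d;\mathbb R^d),\ |z|\le1\Big\}.$$

This regularizer [23] is standard in tomography, magnetic resonance imaging and deblurring.

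An *oracle call* is a product with $A$, a product with $A^\top$, or an evaluation of $(p,\nabla p)$. The function $f$ and the vector $b$ are known. All other computations are exact and are not counted.

### 1.1 Mathematical notation

The Lagrange function is $\mathcal L(x,\lambda)=\theta(x)+\langle\lambda,Ax-b\rangle$. Fix $\Lambda>0$ and a number $G\ge\max\{1,\|\nabla p(0)\|+L+\Lambda\|A\|\}$, and put

$$q(x)=p(x)+\Lambda\|Ax-b\|,\qquad F=f+q,\qquad a=\frac{2}{3(d-1)},\qquad\kappa=1+a.$$

The *cap* of $f$ with slope $y$ and height $\Delta$ is the compact convex set

$$K(y,\Delta)=\big\{x:\ f(x)-\langle y,x\rangle\le\inf\big(f-\langle y,\cdot\rangle\big)+\Delta\big\}.$$

For $E\subset\mathbb R^d$ we write $|E|$ for its volume and $\mathrm{Per}(E)=\mathrm{TV}(1_E)$. The orthogonal projection onto a subspace $\mathcal V$ is $P_{\mathcal V}$. The Gaussian width of a finite-dimensional set is $w(\mathcal C)=\mathbb E\sup_{v\in\mathcal C}\langle g,v\rangle$, with $g$ standard Gaussian. The positive constants $c,C$ may change from line to line. They depend only on $d$, $G$ and, where it appears, a fixed $\varepsilon>0$.

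### 1.2 Related work

The primal-dual method of Chambolle and Pock [8] solves constrained total variation problems at the rate $\mathcal O(1/k)$. Without the constraint, accelerated proximal gradient methods give $\mathcal O(1/k^2)$ [3].

Bai, Chen, Dai and Liu [2] recently combined Nesterov acceleration and relaxation with a possibly indefinite proximal matrix $\mathcal D_k=\tau_kr\mathbf I-\beta A^\top A$. They aim at an $\mathcal O(1/k^2)$ rate for linearly constrained problems without strong convexity. Their analysis uses the condition

$$(t_k^2-t_{k-1}^2)\mathcal D_k\preceq\mu_ft_{k-1}\mathbf I,$$

where $\mu_f$ is the convexity modulus of $f$. If $\mu_f=0$ and $t_k$ increases, this condition fails on the kernel of $A$. It therefore excludes underdetermined reconstruction with a merely convex regularizer. For general convex objectives, the rate $1/k$ cannot be improved [21].

That lower bound does not settle the matter for a specific, known $f$. Matrix games over the simplex can be solved at the rate $k^{-3/2}$ up to logarithms [13]; see [25] for randomized lower bounds. Related gains occur when the geometry of the feasible set differs from that of the objective [6, 16]. This leads to the following question: *What is the fastest rate that any method can guarantee for total variation reconstruction, and is it $\mathcal O(1/k^2)$?*

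### 1.3 Methodology and contribution

Our method maintains a compact convex set $X$ inside a cap and places its queries using a center of $X$. Let $\sigma>0$, and let $\mathcal C$ be a compact convex subset of a finite-dimensional subspace $\mathcal S\subset\mathcal H$. For $\zeta\in\mathcal S$ and $u\in\mathcal H$, define

$$\Psi(\zeta,u)=\min_{v\in\mathcal C}\frac{\|\zeta-v\|^2+\|u-v\|^2}{2\sigma^2}=\frac{\|u-\zeta\|^2}{4\sigma^2}+\frac1{\sigma^2}\operatorname{dist}\Big(\frac{u+\zeta}2,\mathcal C\Big)^2. \tag{1.2}$$

Let $\varphi_X(\zeta)=\min_{u\in X}\Psi(\zeta,u)$, and let $u_X(\zeta)$ be the unique minimizer. The center is $\operatorname{cen}(X)=\mathbb E\,u_X(\zeta)\in X$, where $\zeta$ has density proportional to $e^{-\varphi_X}$ on $\mathcal S$.

**Algorithm 1.1** *Centered accelerated level method for (1.1).*

**Parameters:** $\Lambda$ and $G$. Put $\bar\kappa=2\kappa$ if there is no constraint, that is, $(A,b)=(0,0)$. Otherwise put $\bar\kappa=\kappa$.

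**Initialization:** $\hat x=0$, $\Delta=G$, $\underline F=F(0)-G$, and an affine function $\ell\le q$ with $\ell(0)=q(0)$.

**for** each stage **do**

1. Set $m=(G/\Delta)^{1/\bar\kappa}$, $\sigma=m^{1/2-\kappa}$, $\beta=4\Lambda^2/\Delta$ and $\bar F=\underline F+\Delta/2$. Set $X=\{f+\ell\le\bar F\}$, $x=\hat x$ and $t=0$. Take $(\mathcal S,\mathcal C)$ from Theorem 3.1 for $K(-\nabla\ell,\Delta)$.
2. While $X\ne\emptyset$ and $t<5120m$, perform an *iteration*:
   - Put $z=\operatorname{cen}(X)$, $\alpha=2/(t+2)$ and $\bar x=\alpha z+(1-\alpha)x$.
   - Let $\lambda$ be the projection of $\beta(A\bar x-b)$ onto $\{\|\lambda\|\le\Lambda\}$.
   - Put $\ell^+(u)=p(\bar x)+\langle\nabla p(\bar x),u-\bar x\rangle+\langle\lambda,Au-b\rangle$ and $X\leftarrow X\cap\{f+\ell^+\le\bar F\}$.
   - If $\operatorname{dist}(z,X)\le8\sigma$, let $u$ be the projection of $z$ onto $X$, and set $x\leftarrow\alpha u+(1-\alpha)x$ and $t\leftarrow t+1$.
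3. If $X\neq\emptyset$, set $\hat x\leftarrow x$. Otherwise set $\underline F\leftarrow\bar F$ and replace $\ell$ by a convex combination of this stage's affine functions for which $f+\ell\ge\bar F$.
4. Set $\Delta\leftarrow3\Delta/4$.

**end**

Each iteration uses three oracle calls. We write $x_k$ for the value of $\hat x$ after $k$ iterations. Our contributions are as follows.

- **Faster rates without strong convexity.** Let $2\le d\le7$, and suppose that a multiplier of norm at most $\Lambda/2$ exists. Then the Lagrangian residual, objective gap and constraint violation decay like $k^{-\kappa}$. Without a constraint the rate is $k^{-2\kappa}$. Both statements lose logarithmic factors for $d=2$ and an arbitrarily small power for $d\ge3$ (Theorem 3.2).

- **Matching lower bounds.** For every $d\ge2$, no randomized method improves these exponents uniformly over bounded instances (Theorem 4.1). The constrained exponent is thus $5/3$ for images and $4/3$ for volumes, and a uniform $\mathcal O(1/k^2)$ rate is impossible.

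- **Size of the caps of total variation.** The main new step is Theorem 3.1. In the plane it rests on a weighted inequality (Lemma 3.3) that limits where, and in which directions, the level lines of all signals in a cap can bend.

The stage structure and smoothing come from Lan [15] and Nesterov [20]. The use of a stable center is related to [5, 16], and our energy is a variant of the Wills functional [18, 19]. Level sets with square-integrable variational curvature are studied in [7]. We also use a multiscale description of curves in the spirit of Jones [12], the set regularization of [9], and Gaussian conditioning as in [4].

## 2 Technical preliminaries

We use freely the coarea formula, compactness in $BV$ and the Poincaré inequality [11, 17]. We also use that the maximum absolute value of $M$ centered Gaussians of variance at most one has expectation at most $\sqrt{2\log(2M)}$.

**Lemma 2.1** [22] *Marginals of log-concave functions are log-concave. In particular, a log-concave density on $\mathbb R$ has a log-concave distribution function.*

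**Lemma 2.2** ([18]; see also [19]) *For a nonempty compact convex set $\mathcal C\subset\mathbb R^j$,*

$$(2\pi\sigma^2)^{-j/2}\int e^{-\operatorname{dist}(\zeta,\mathcal C)^2/(2\sigma^2)}\,d\zeta\le e^{w(\mathcal C)/\sigma}.$$

**Lemma 2.3** [1, 11, 17] *Let $2\le d\le7$ and $\vartheta\in(0,1)$. There is $c_0=c_0(d,\vartheta)>0$ with the following property. Suppose that a bounded set $E$ satisfies*

$$\mathrm{Per}(E)\le\mathrm{Per}(E')+\eta^{-1}|E\triangle E'|\quad\text{for all bounded }E',$$

*and normalize $E$ so that $\partial E$ is the support of its perimeter measure. For $s\in\partial E$ and $r\le c_0\eta$, the perimeter of $E$ in $B_r(s)$ is at least $c_0r^{d-1}$, and some half-space $H$ satisfies*

$$|(E\triangle H)\cap B_r(s)|\le c_0^{-1}r^d(r/\eta)^\vartheta .$$

This is the uniform form of the classical regularity theorem. After scaling to $\eta=1$, the density bound and compactness are in [17, Chapter 21]. Entire perimeter minimizers with nonempty boundary are half-spaces for $d\le7$ [11, Chapter 17]. By compactness, the density ratio is therefore uniformly close to one at a fixed small radius. The mean curvature is bounded, so Allard's theorem [1] gives a uniform $C^{1,\vartheta}$ graph.

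**Lemma 2.4** *(i)* [14] *For every $N$ there is an $N\times2N$ matrix with orthonormal rows under which the image of $[-1,1]^{2N}$ contains the centered ball of radius $c\sqrt N$.*

*(ii)* [10, 24] *An $N\times N$ standard Gaussian matrix $M$ satisfies*

$$\mathbb P(\|M\|>3\sqrt N)\le e^{-N/2},\qquad \mathbb P(\sigma_{\min}(M)\le t/\sqrt N)\le2.35\,t.$$

## 3 Main results

We first bound the length of a stage by the size of its cap. We then estimate that size and deduce the rates.

### 3.1 Energy sequence and its property

Within a stage, define for nonempty $X$

$$\mathbf E(X)=\log\Big((2\pi\sigma^2)^{-\dim\mathcal S/2}\int_{\mathcal S}e^{-\varphi_X(\zeta)}\,d\zeta\Big).$$

This energy does not increase when $X$ shrinks.

**Lemma 3.1** *Let $X'\subset X$ be nonempty compact convex sets. If $\operatorname{dist}(\operatorname{cen}(X),X')\ge8\sigma$, then $\mathbf E(X')\le\mathbf E(X)-1/7$.*

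*Proof.* Put $z=\operatorname{cen}(X)$ and choose a unit vector $e$ with $\langle e,u-z\rangle\ge8\sigma$ on $X'$. The random variable $Y=\langle e,u_X(\zeta)-z\rangle$ has mean zero. By (1.2), $\Psi$ is jointly convex and

$$\Psi(\zeta,u)\ge\varphi_X(\zeta)+\frac{\|u-u_X(\zeta)\|^2}{4\sigma^2},\qquad u\in X. \tag{3.1}$$

Hence the convex function $\psi(\zeta,t)=\min_{u\in X}\{\Psi(\zeta,u)+(t-\langle e,u-z\rangle)^2/(4\sigma^2)\}$ satisfies

$$\frac{(t-Y)^2}{8\sigma^2}\le\psi(\zeta,t)-\varphi_X(\zeta)\le\frac{(t-Y)^2}{4\sigma^2}.$$

By Lemma 2.1, the function

$$h(t)=\frac{\int e^{-\psi(\zeta,t)}d\zeta}{\sqrt{4\pi}\,\sigma\int e^{-\varphi_X(\zeta)}d\zeta}$$

is log-concave. Let $g$ be an independent standard normal variable, and put $Y_1=Y+\sqrt2\sigma g$ and $Y_2=Y+2\sigma g$. Their densities satisfy $h_1\le h\le\sqrt2h_2$. Both variables have mean zero, and

$$\mathbb E|Y_2|\le\mathbb E|\sqrt2Y+2\sigma g|=\sqrt2\,\mathbb E|Y_1|.$$

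It follows that $\int t_+h\le\mathbb E|Y_1|\le2\int t_-h$.

Let $\Phi$ be the distribution function of $h/\int h$, and put $\Phi_0=\Phi(0)$. Log-concavity gives $\Phi(t)\le\Phi_0e^{\gamma t}$ for some $\gamma>0$. Therefore

$$\frac{\log(1/\Phi_0)-1+\Phi_0}{\gamma}\le\int_0^\infty(1-\Phi)\le2\int_{-\infty}^0\Phi\le\frac{2\Phi_0}\gamma,$$

which forces $\Phi_0\ge1/4$. Since $\int h\ge1$, we get $\mathbb P(Y_2\le0)\ge1/(4\sqrt2)$. Thus

$$\mathbb P(Y\le4\sigma)\ge\frac1{4\sqrt2}-\mathbb P(g<-2)>0.15.$$

On this event, (3.1) gives $\varphi_{X'}\ge\varphi_X+4$. Consequently $e^{\mathbf E(X')-\mathbf E(X)}\le1-0.15(1-e^{-4})<e^{-1/7}$. ■

**Corollary 3.1** *Suppose that $\mathcal C$ lies in the unit ball and that every point of the initial set $X$ is within distance $r$ of $\mathcal C$. For any subspace $\mathcal V\subset\mathcal S$, the number of iterations in the stage is at most*

$$5120m+2+7\Big[\dim\mathcal V\,\log\Big(1+\frac1\sigma\Big)+\frac{w(P_{\mathcal V^\perp}\mathcal C)}\sigma+\frac{r^2}{2\sigma^2}\Big].$$

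*Proof.* If $X\ne\emptyset$, choose $u\in X$ and $v\in\mathcal C$ with $\|u-v\|\le r$. Using this pair in (1.2) gives $\mathbf E(X)\ge-r^2/(2\sigma^2)$.

On the other hand, $\varphi_X\ge\operatorname{dist}(\cdot,\mathcal C)^2/(2\sigma^2)$, and $\mathcal C$ lies in the orthogonal product of a cube $[-1,1]^{\dim\mathcal V}$ and $P_{\mathcal V^\perp}\mathcal C$. The integral for this product factorizes, and each interval contributes at most $1+1/\sigma$. By Lemma 2.2, $\mathbf E(X)$ is at most the sum of the first two terms in brackets.

Every iteration increases $t$, empties $X$, or lowers the energy by $1/7$. ■

### 3.2 Size of the caps

Put $\Theta(m)=\log^2(2m)$ if $d=2$, and $\Theta(m)=m^\varepsilon$ if $d\ge3$.

**Theorem 3.1** *Let $2\le d\le7$, $\|y\|\le G$, $m\ge1$ and $0<\Delta\le Gm^{-\kappa}$. There are finite-dimensional subspaces $\mathcal V\subset\mathcal S\subset\mathcal H$ and a compact convex subset $\mathcal C$ of the unit ball of $\mathcal S$ such that*

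$$\dim\mathcal V\le Cm\log(2m),\qquad w(P_{\mathcal V^\perp}\mathcal C)\le Cm^{1/2-a}\,\Theta(m),$$

*and every point of $K(y,\Delta)$ is within distance $Cm^{-a}$ of $\mathcal C$.*

Write $K=K(y,\Delta)$. Comparison with the zero function gives $\mathrm{TV}\le2G$ on $K$. The planar case needs two lemmas.

**Lemma 3.2** *Let $d=2$. There is a smooth vector field $\omega$ on $\bar\Omega$ with $|\omega|\le1$ such that $\tilde y=\partial_1\omega_2-\partial_2\omega_1$ satisfies*

$$\|\tilde y\|\le2G,\qquad\mathrm{TV}(x)-\langle\tilde y,x\rangle\le2\Delta\quad(x\in K).$$

*Proof.* Let $v$ minimize $\mathrm{TV}(v)+\frac12\|v-y\|^2$ over $\mathcal H$, and put $y_0=y-v$. Then $D:=\mathrm{TV}-\langle y_0,\cdot\rangle$ is nonnegative and $D(v)=0$. In particular $\langle y_0,v\rangle\ge0$, so $\|y_0\|\le G$.

For $t>0$ put $v_t=\min\{v_+/t,1\}$. The coarea formula gives $D(v)=tD(v_t)+D(v-tv_t)$, so $D(v_t)=0$. Letting $t\to0$ yields $\inf(f-\langle y,\cdot\rangle)\le-\int v_+$. For $x\in K$ we also have

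$$f(x)-\langle y,x\rangle=D(x)-\langle v,x\rangle\ge D(x)-\int v_+.$$

Hence $D(x)\le\Delta$.

By the Hahn–Banach theorem, $D\ge0$ implies that $y_0$ is the distributional curl in $\Omega$ of a field bounded by one. Dilate this field slightly about the center of $\Omega$ and mollify it. The result is smooth on $\bar\Omega$ and bounded by one, and we can arrange $\|\tilde y-y_0\|\le\Delta$. ■

Consider a smooth oriented arc $I\subset\Omega$ of length $l=|I|$, running from $P$ to $Q$. Define its *defect* $\delta(I)$, its *bend* $\rho\in[0,1]$ and a unit *direction* $e$ by

$$\delta(I)=l-\int_I\omega,\qquad Q-P=(1-\rho^2)\,l\,e.$$

If $P=Q$, then $e$ is arbitrary. The defect is nonnegative and additive along arcs. Let $\iota_I$ be the winding number of the closed curve formed by $I$ and the segment from $Q$ to $P$. It vanishes outside $\operatorname{conv}I$.

**Lemma 3.3** *The arc $I$ stays within distance $\rho l$ of the line $P+\mathbb Re$, and $\|\iota_I\|_{L^1}\le l^2$. If $\rho>0$ and $\delta(I)\le\rho^2l/2$, then*

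$$\int_{\operatorname{conv}I}\frac{\tilde y^2}{\rho^2+1-\omega\cdot e}\ \ge\ \frac\rho{20}. \tag{3.2}$$

*Proof.* Choose positively oriented coordinates $(s_1,s_2)$ with $P=0$ and $e=(1,0)$. Let $\gamma$ parametrize $I$ by arclength. We have $\int(1-\dot\gamma_1)=\rho^2l$ and $\dot\gamma_2^2\le2(1-\dot\gamma_1)$. Therefore

$$\int|\dot\gamma_2|\le\sqrt2\rho l,\qquad\int(\dot\gamma_1)_-\le\rho^2l/2,\qquad|\gamma_2|\le\rho l.$$

Let $n_2(s_2)$ count the crossings of a horizontal line by $I$. Let $n_\pm(s_1)$ count the forward and backward crossings of a vertical line. By the area formula, $\int n_2\le\sqrt2\rho l$ and $\int n_-\le\rho^2l/2$. Almost everywhere, $n_+\le n_-+1$ and $|\iota_I|\le n_2/2$. The horizontal extent of $I$ is at most $l$, which proves the $L^1$ bound.

Put $v=-\operatorname{sgn}(s_2)\iota_I$. This integer is the number of forward crossings minus the number of backward crossings on the vertical ray pointing away from the axis. Thus $-n_-\le v\le n_-+1$, and

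$$0\le v^2-v\le2|v|n_-\le n_2(s_2)n_-(s_1),\qquad\int(v^2-v)\le\rho^3l^2. \tag{3.3}$$

Let $S=\int|\tilde y\,\iota_I|$. Green's formula gives $\rho^2l-\delta(I)\le S$. By the hypothes on the defect, $\rho^2l\le2S$ and $\delta(I)\le S$.

Put $\chi=\rho^2+1-\omega_1\in(0,3]$. Apply Green's formula to the Lipschitz field $|s_2|(\omega-(1+\rho^2)e)$. It vanishes on the chord and has curl $|s_2|\tilde y+\operatorname{sgn}(s_2)\chi$. Hence

$$\begin{aligned}
\int\chi v&=\int|s_2|\tilde y\,\iota_I+\int_0^l|\gamma_2|\big((1+\rho^2)\dot\gamma_1-\omega\cdot\dot\gamma\big)\\
&\le\rho l\big(S+\rho^2l+\delta(I)\big)\le4\rho lS.
\end{aligned}$$

Together with (3.3), this gives $\int\chi v^2\le10\rho lS$. By the Cauchy–Schwarz inequality,

$$S^2\le10\rho lS\int_{\operatorname{conv}I}\tilde y^2/\chi.$$

Since $S\ge\rho^2l/2$, inequality (3.2) follows. ■

The weight in (3.2) favors points where $\omega$ is close to the direction of the arc. This lets us sum over all directions without charging the same part of $\tilde y^2$ many times.

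*Proof of Theorem 3.1 for $d=2$.* Put $\tau=m^{-1/3}$, $J=\lceil5\log_2(2m)\rceil$ and $h=2^{-J}$.

**Step 1: the subspace.** Fix powers of two $l_0\in(h,1]$ and $\rho_0\in(\tau,1]$, and take a maximal $\rho_0$-separated set of unit vectors $e'$. For each $e'$, tile the plane by $l_0\times\rho_0l_0$ rectangles with long side parallel to $e'$. Enlarge each tile concentrically by the factor five. Call an enlarged rectangle $R$ *heavy* if

$$\int_{R\cap\Omega}\frac{\tilde y^2}{\rho_0^2+|\omega-e'|^2}\ge\frac{\rho_0}{480}.$$

Almost every point lies in 25 rectangles of each direction. At most $C2^i$ directions lie within $2^i\rho_0$ of any given vector, so

$$\sum_{e'}\frac1{\rho_0^2+|\omega-e'|^2}\le\frac C{\rho_0^2}.$$

There are therefore at most $C\rho_0^{-3}$ heavy rectangles.

Divide each heavy rectangle into a grid of $\lceil\rho_0/\tau\rceil\times\lceil\rho_0/\tau\rceil$ congruent cells. Also divide $\Omega$ into $\lceil1/\tau\rceil^2$ squares. Let $\mathcal V_0$ be spanned by the indicators of all these cells, restricted to $\Omega$. Summing over $l_0$ and $\rho_0$ gives

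$$\dim\mathcal V_0\le C\tau^{-2}+CJ\sum_{\rho_0}\rho_0^{-3}(\rho_0/\tau)^2\le CJm.$$

**Step 2: triangles.** Let $h<l=|I|\le1$, and let $T\subset\operatorname{conv}I$ be a triangle. We claim that

$$\operatorname{dist}(1_T,\mathcal V_0)\le C\big(\sqrt\tau\,l+\tau^{-3/2}\delta(I)\big). \tag{3.4}$$

Lemma 3.3 gives $\|1_T\|\le2\sqrt\rho\,l$. This proves (3.4) if $\rho\le\tau$, and also if $\rho>\tau$ and $\delta(I)>\rho^2l/2$.

In the remaining case, choose $l_0,\rho_0,e'$ with $l\in(l_0/2,l_0]$, $\rho\in(\rho_0/2,\rho_0]$ and $|e-e'|\le\rho_0$. The enlargement $R$ of the tile containing $P$ contains $I$. Moreover,

$$\rho_0^2+|\omega-e'|^2\le12\rho^2+2|\omega-e|^2\le12(\rho^2+1-\omega\cdot e).$$

By (3.2), $R$ is heavy. The sides of $T$ cut at most $C\rho_0/\tau$ of its cells, whose total area is at most $C\tau l_0^2$. This proves (3.4).

Likewise, the square grid gives $\operatorname{dist}(1_T,\mathcal V_0)\le C\sqrt\tau$ for every triangle in $\Omega$. We use this bound for arcs longer than one.

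**Step 3: the Gaussian width.** Let $\mathcal S$ consist of the functions constant on a square grid of mesh $1/\lceil m^2\rceil$. Put $\mathcal C=P_{\mathcal S}K$ and $\mathcal V=P_{\mathcal S}\mathcal V_0$. For $x\in K$, the Poincaré inequality gives

$$\|x-P_{\mathcal S}x\|^2\le\|x-P_{\mathcal S}x\|_{L^1}\le Cm^{-2}.$$

This proves the distance bound. Let $g$ be standard Gaussian in $\mathcal S\cap\mathcal V^\perp$. Then $g\perp\mathcal V_0$ and $\mathbb E\|g\|_\infty\le4m^4$. The width to be estimated is $\mathbb E\sup_{x\in K}\langle g,x\rangle$.

Let $Z$ be the maximum of $|\langle g,1_T\rangle|/\operatorname{dist}(1_T,\mathcal V_0)$ over triangles with vertices in $h^2\mathbb Z^2\cap\bar\Omega$, where $0/0=0$. Then $\mathbb EZ\le C\sqrt J$.

Let $|I|>h$ and write $\bar l=\min\{|I|,1\}$. Rounding the vertices of a triangle $T\subset\operatorname{conv}I$ to this lattice changes it on an area of at most $Ch^2\bar l$. Since $h\sqrt{\bar l}\le\sqrt\tau\,\bar l$,

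$$|\langle g,1_T\rangle|\le Z\big(\operatorname{dist}(1_T,\mathcal V_0)+C\sqrt\tau\,\bar l\big)+Ch^2\bar l\,\|g\|_\infty. \tag{3.5}$$

Now take a smooth closed curve $\gamma\subset\Omega$. Bisect it repeatedly by arclength until the pieces have length at most $h$. If $I$ has halves $I',I''$, then almost everywhere

$$\iota_I=\iota_{I'}+\iota_{I''}\pm1_T,$$

where $T$ is spanned by the endpoints and midpoint of $I$. At most $J$ generations have lengths in $(h,1]$, and at most $2|\gamma|$ arcs are longer than one. By Lemma 3.3, the winding numbers of the final pieces have total $L^1$ norm at most $h|\gamma|$. Thus (3.4) and (3.5) give

$$|\langle g,\iota_\gamma\rangle|\le CJZ\big(\sqrt\tau|\gamma|+\tau^{-3/2}\delta(\gamma)\big)+Ch|\gamma|\,\|g\|_\infty. \tag{3.6}$$

By shrinking and mollifying, each element of $K$ is an $L^2$ limit of functions $x\in C_c^\infty(\Omega)$ with

$$0\le x\le1,\qquad\mathrm{TV}(x)\le2G,\qquad\mathrm{TV}(x)-\langle\tilde y,x\rangle\le3\Delta.$$

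For such $x$ and almost every $t\in(0,1)$, Sard's theorem shows that $\{x>t\}$ is bounded by finitely many smooth closed curves. With the boundary orientation, $1_{\{x>t\}}=\sum_\gamma\iota_\gamma$. The coarea formula and Green's formula yield

$$\int_0^1\sum_\gamma|\gamma|\,dt\le2G,\qquad\int_0^1\sum_\gamma\delta(\gamma)\,dt\le3\Delta\le3G\tau^2.$$

Sum (3.6) over the curves, integrate over $t$, and pass to the limit. This gives $\sup_K\langle g,\cdot\rangle\le CJZ\sqrt\tau+Ch\|g\|_\infty$. The expectation is at most $CJ^{3/2}m^{-1/6}$, as required. ■

*Proof of Theorem 3.1 for $3\le d\le7$.* For $E\subset\Omega$ put

$$\delta(E)=\mathrm{Per}(E)-\int_Ey-\inf(f-\langle y,\cdot\rangle)\ge0,\qquad\mathcal F=\{E:\delta(E)\le m^{-a}\}.$$

Every set in $\mathcal F$ has perimeter at most $G+1$. We estimate the covering numbers of this family.

Fix $E\in\mathcal F$ and $\eta\in[m^{-a},1]$. Let $E'\subset\Omega$ minimize $\mathrm{Per}(E')+\eta^{-1}|E\triangle E'|$. Intersecting a set with the convex set $\Omega$ increases neither term. Hence $E'$ is a minimizer among all bounded sets, and by the triangle inequality it satisfies the hypothesis of Lemma 2.3. Furthermore,

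$$\eta^{-1}|E\triangle E'|\le\mathrm{Per}(E)-\mathrm{Per}(E')\le\eta+G|E\triangle E'|^{1/2}.$$

It follows that $\|1_E-1_{E'}\|\le(G+1)\eta$ and $\mathrm{Per}(E')\le G+1$.

Divide $\bar\Omega$ into closed cubes whose side $h$ is comparable to $\eta^{(2+\vartheta)/(1+\vartheta)}$ and satisfies $\sqrt d\,h\le c_0\eta$. By the density bound, at most $Ch^{1-d}$ cubes meet $\partial E'$. In each of these, replace $E'$ by the half-space from Lemma 2.3. Round that half-space, with volume error at most $h^{d+1}$, to one of $(2/h)^C$ fixed choices. The total volume error is at most

$$Ch(h/\eta)^\vartheta+Ch^2\le C\eta^2.$$

The other cubes are full or empty. The union of the full ones is determined by its boundary faces, and each such face belongs to a cube meeting $\partial E'$. The logarithm of the number of possible approximants is therefore at most $Ch^{1-d}\log(2/h)$. For $\vartheta$ close enough to one, this is at most $C\eta^{-1/a-\varepsilon}$.

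Take $\eta_i=2^{-i}$ for $0\le i\le j$, where $m^{-a}\le\eta_j<2m^{-a}$. Let $\pi_i(E)$ be the indicator of the approximant at scale $\eta_i$, and put $\pi_{-1}=0$. Define

$$\mathcal C=\operatorname{conv}\big(\{0\}\cup\pi_j(\mathcal F)\big),\qquad\mathcal S=\operatorname{span}\mathcal C,\qquad\mathcal V=\{0\}.$$

The increment $\pi_i-\pi_{i-1}$ has norm at most $C\eta_i$ and takes at most $\exp(C\eta_i^{-1/a-\varepsilon})$ values. Since $a\le1/3$,

$$w(\mathcal C)\le C\sum_{i\le j}\eta_i^{1-1/(2a)-\varepsilon/2}\le Cm^{1/2-a+\varepsilon}.$$

Finally, for $x\in K$ the coarea formula gives $\int_0^1\delta(\{x>t\})\,dt\le\Delta$. The levels outside $\mathcal F$ thus have measure at most $G/m$. By convexity,

$$\operatorname{dist}(x,\mathcal C)\le\int_0^1\operatorname{dist}(1_{\{x>t\}},\mathcal C)\,dt\le C\eta_j+G/m\le Cm^{-a}.\qquad■$$

### 3.3 Convergence analysis

**Theorem 3.2** *Let $2\le d\le7$, and put*

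$$e_k=\Big(\frac{\log^2(2k)}k\Big)^{5/3}\ \text{ if }d=2,\qquad e_k=k^{-\kappa/(1+\varepsilon)}\ \text{ if }d\ge3.$$

*Algorithm 1.1 satisfies $F(x_k)-\min F\le Ce_k$ for all $k\ge1$. Moreover:*

*(i) If $\mathcal L$ has a saddle point $(x^\ast,\lambda^\ast)$ with $\|\lambda^\ast\|\le\Lambda/2$, then*

$$\begin{cases}
\mathcal L(x_k,\lambda^\ast)-\mathcal L(x^\ast,\lambda^\ast)\le Ce_k,\\
|\theta(x_k)-\theta(x^\ast)|\le Ce_k,\\
\Lambda\|Ax_k-b\|\le Ce_k.
\end{cases}$$

*(ii) If there is no constraint, then $\theta(x_k)-\min\theta\le Ce_k^2$.*

*Proof.* We show that every stage starts with

$$\ell\le q,\qquad\|\nabla\ell\|\le G,\qquad f+\ell\ge\underline F,\qquad F(\hat x)\le\underline F+\Delta. \tag{3.7}$$

These relations hold initially, because $\operatorname{dom}f$ lies in the unit ball. They imply $F(\hat x)-\min F\le\Delta$ and $X\subset K(-\nabla\ell,\Delta)$. Every query point $\bar x$ lies in $\operatorname{dom}f$, so each $\ell^+$ also satisfies the first two relations.

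Suppose that a stage ends with $X=\emptyset$. The maximum of its finitely many convex functions $f+\ell_i$ then exceeds $\bar F$ everywhere. Finite-dimensional separation provides the convex combination in step 3, and (3.7) is preserved.

Suppose instead that $X\ne\emptyset$ at the end. Define

$$q_\beta(x)=p(x)+\max_{\|\lambda\|\le\Lambda}\Big\{\langle\lambda,Ax-b\rangle-\frac{\|\lambda\|^2}{2\beta}\Big\}.$$

Then $0\le q-q_\beta\le\Delta/8$. For either choice of $\bar\kappa$, the gradient of $q_\beta$ has Lipschitz constant

$$L_\beta=L+\beta\|A\|^2\le5\Delta m^{2\kappa}.$$

The linearization of $q_\beta$ at $\bar x$ lies below both $q_\beta$ and $\ell^+$. When $x$ is updated to $x^+$, we have $x^+-\bar x=\alpha(u-z)$ and $f(u)+\ell^+(u)\le\bar F$. Hence

$$(f+q_\beta)(x^+)-\bar F\le(1-\alpha)\big[(f+q_\beta)(x)-\bar F\big]+32L_\beta\alpha^2\sigma^2.$$

Induction gives $(f+q_\beta)(x)-\bar F\le128L_\beta\sigma^2/(t+2)$ for $t\ge1$. This is at most $\Delta/8$ once $t\ge5120m$. Therefore $F(x)\le\underline F+3\Delta/4$, and (3.7) is again preserved.

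Since $\sigma=m^{-1/2-a}$ and $\Delta\le Gm^{-\kappa}$, Corollary 3.1 and Theorem 3.1 bound the length of a stage by $Cm\Theta(m)$. The values of $m$ grow geometrically, so $k\le Cm\Theta(m)$ for the current $m$. Substituting into $\Delta=Gm^{-\bar\kappa}$ proves the first assertion and (ii).

For (i), the saddle-point inequality gives $\theta(x)-\theta(x^\ast)\ge-\frac\Lambda2\|Ax-b\|$. Thus $\min F=\theta(x^\ast)$, and each of the three quantities is at most $2(F(x_k)-\min F)$. ■

## 4 Lower bounds

### 4.1 A large face of total variation

We construct a boundary that can pass on either side of many thin lenses at no cost.

**Lemma 4.1** *For $d\ge2$ there are constants $G_0,c>0$ such that, for every $N\ge1$, there exist $y,x^0\in\mathcal H$, a number $P_0>0$ and a linear map $W:\mathcal H\to\mathbb R^N$ with the following properties.*

*(i) $0<\|y\|\le G_0$, $\langle y,\cdot\rangle\le f$, $WW^\top=\mathbf I$ and $Wy=0$.*

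*(ii) Every $v\in\mathbb R^N$ with $\|v\|\le R:=cN^{-a}$ equals $W(x-x^0)$ for some $x$ with $f(x)=\langle y,x\rangle=P_0$.*

*Proof.* Let $Q=[\frac13,\frac23]^{d-1}$, let $r(s)=\operatorname{dist}(s,Q\times\{\frac12\})$, and put $E_0=\{r<\frac16\}$. Choose a smooth cutoff $0\le\chi\le1$ supported in $[\frac1{10},\frac14]$ and equal to one on $[\frac18,\frac15]$. The field $z_0=\chi(r)\nabla r$ is Lipschitz, has compact support in $\Omega$, and is the outer unit normal on $\partial E_0$. Write $s=(s',\frac23+t)$. Then $z_0=(0,1)$ for $s'\in Q$ and $|t|\le1/30$.

Divide $Q$ into at least $2N$ equal cubes of side $h$ comparable to $N^{-1/(d-1)}$. Fix a nonzero $\chi_1\in C_c^\infty((0,1)^{d-1})$ with $|\chi_1|\le1/8$. On the cube with lower corner $s_i'$, put

$$\phi(s')=h^{4/3}\chi_1\big((s'-s_i')/h\big)^2.$$

Where $\phi>0$, we have $|D^2\phi|+|\nabla\phi|^2/\phi\le Ch^{-2/3}$.

Take an odd function $\psi\in C_c^\infty(-2,2)$ with $\psi(1)=1$. On $\{|t|<2\phi\}$ define

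$$\xi=\psi(t/\phi)\nabla\phi,\qquad z=\frac{(-\xi,1)}{\sqrt{1+|\xi|^2}},$$

and put $z=z_0$ elsewhere. The field $z$ is continuous and $|z|\le1$. It is the upper unit normal on both graphs $t=\pm\phi$.

For fixed $t\ne0$, the first $d-1$ components of $z$ are $Ch^{-2/3}$-Lipschitz in $s'$. The last component is $Ch^{-2/3}$-Lipschitz in $t$, because $|\partial_t|\xi|^2|\le C|\nabla\phi|^2/\phi$. The modified region has volume at most $Ch^{4/3}$. Hence $y=\operatorname{div}z$ satisfies $\|y\|\le G_0$, with $G_0$ independent of $h$. Mollifying $z$ shows that $\langle y,\cdot\rangle\le\mathrm{TV}$.

Let $U_i$ be the lens $\{|t|<\phi\}$ over the $i$th cube. Its volume is a fixed multiple of $h^{d-1+4/3}$. Consider all functions that equal $1_{E_0}$ outside the lenses and a constant in $[0,1]$ on each lens.

When these constants are zero or one, the function is the indicator of a set with $C^1$ boundary and outer normal $z$. The two graphs have equal area, so the perimeter $P_0$ is independent of the choices. The divergence theorem gives $f(x)=\langle y,x\rangle=P_0$. By convexity and $\langle y,\cdot\rangle\le f$, this holds for all constants in $[0,1]$. In particular, $y\ne0$ and $\int_{U_i}y=0$.

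Let $x^0$ take the value $1/2$ on every lens. Define $W$ by applying the matrix of Lemma 2.4(i) to $2N$ of the orthonormal coordinates $|U_i|^{-1/2}\int_{U_i}x$. Then (i) holds, and (ii) holds with radius $c\sqrt{N|U_1|}\ge c'N^{-a}$. ■

### 4.2 Bounds for randomized methods

**Lemma 4.2** *Let $\Gamma$ be an $(N-1)\times N$ standard Gaussian matrix with unit null vector $\nu$. Suppose that a deterministic method makes $j\le N-2$ adaptive products with $\Gamma$ or $\Gamma^\top$. Let $\mathcal Q$ be the span of the vectors multiplied by $\Gamma$. Then $\mathbb E\|P_{\mathcal Q}\nu\|^2\le j/(N-j)$.*

*Proof.* We prove the bound $\sum_{i=0}^{j-1}1/(N-i)$ by induction on $j$, the case $j=0$ being trivial. We may assume that the first query is a unit vector.

Choose orthonormal bases of the two spaces that start with this query and with its normalized answer. According as the product is with $\Gamma$ or $\Gamma^\top$, the matrix takes the form

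$$\begin{pmatrix}\ast&\ast\\0&\Gamma'\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}\ast&0\\ \ast&\Gamma'\end{pmatrix}.$$

Reveal the starred blocks. By rotational invariance, $\Gamma'$ is an $(N-2)\times(N-1)$ standard Gaussian matrix independent of everything revealed. Each later product can be simulated by one product of the same kind with $\Gamma'$. With $\mathcal Q'$ and $\nu'$ defined for this simulation, $\mathcal Q\subset\mathbb R\times\mathcal Q'$.

In the first case, $\nu=(\nu_1,\pm\sqrt{1-\nu_1^2}\,\nu')$ and $\mathbb E\nu_1^2=1/N$, because the first query is fixed. In the second case, $\nu=(0,\pm\nu')$. In both cases,

$$\mathbb E\|P_{\mathcal Q}\nu\|^2\le1/N+\mathbb E\|P_{\mathcal Q'}\nu'\|^2.\qquad■$$

**Theorem 4.1** *For every $d\ge2$ there are constants $G_0,c>0$ with the following property. Consider any randomized method that makes at most $k\ge1$ oracle calls and returns $\hat x$.*

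*(i) There is an instance of (1.1) with $p=0$, $\|A\|\le1$, $n=42k+43$ and a saddle point satisfying $\|\lambda^\ast\|\le G_0$, on which*

$$\|A\hat x-b\|\ge ck^{-\kappa}\quad\text{with probability at least }9/10.$$

*(ii) There is an unconstrained instance with $p(x)=\frac12\|Ax-b'\|^2$, $\|A\|\le1$ and $\|b'\|\le1+G_0$, on which*

$$\theta(\hat x)-\min\theta\ge ck^{-2\kappa}\quad\text{with probability at least }9/10.$$

*Proof.* Apply Lemma 4.1 with $N=42(k+1)$. Let $M$ be an $N\times N$ standard Gaussian matrix with first row $g^\top$ and remaining rows $\Gamma$. Let $\nu$ be a unit null vector of $\Gamma$, and put

$$B=\frac M{3\sqrt N},\qquad v^\ast=\frac{R\,\nu}{100\langle g,\nu\rangle},$$

$$Ax=\Big(\frac{\langle y,x\rangle}{\|y\|},\ BWx\Big),\qquad b=\Big(\frac{P_0}{\|y\|},\ BWx^0+Bv^\ast\Big).$$

The vector $Bv^\ast$ is deterministic, and $\langle g,\nu\rangle$ is standard normal. By Lemma 2.4(ii), the event

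$$\|B\|\le1,\qquad\sigma_{\min}(B)\ge\frac1{900N},\qquad\frac R{300}\le\|v^\ast\|\le R \tag{4.1}$$

has probability at least $0.98$.

On this event $\|A\|\le1$. Lemma 4.1 also gives a point $x^\ast$ with $Ax^\ast=b$ and $f(x^\ast)=P_0$. Together with $\lambda^\ast=(-\|y\|,0)$ it forms a saddle point, since

$$f(x)+\langle\lambda^\ast,Ax-b\rangle=f(x)-\langle y,x\rangle+P_0\ge P_0. \tag{4.2}$$

Fix $g$ and the method's random seed, and stop the method after $k$ calls on every realization. Put $v=W(\hat x-x^0)$. The vector $b$, the entire run and one final product $\Gamma v$ can be simulated with at most $2k+2$ products with $\Gamma$ or $\Gamma^\top$. Lemma 4.2 gives $\mathbb E\|P_{\mathcal Q}\nu\|^2\le1/20$.

If $\|v-v^\ast\|<\|v^\ast\|/2$, then $\|P_{\mathcal Q}\nu\|^2>3/4$. By Markov's inequality this has probability at most $1/15$. Its probability conditional on (4.1) is therefore below $1/10$. In all other cases within (4.1),

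$$\|A\hat x-b\|\ge\|B(v-v^\ast)\|\ge\frac{R}{540000\,N}\ge ck^{-\kappa}.$$

Averaging over $M$ yields a fixed instance for (i).

For (ii), put $b'=b-\lambda^\ast$. An evaluation of $(p,\nabla p)$ takes two products, so the same simulation applies. Expanding the square and using (4.2) gives $\theta(x)-\theta(x^\ast)\ge\frac12\|Ax-b\|^2$ for all $x$. The claim follows. ■

**Remark 4.1** The exponent depends on isotropy. Replace $\mathrm{TV}$ by $\sum_i\int|\partial_ix|$, and in the proof of Lemma 4.1 take

$$E_0=\Big\{\sum_i\big(|s_i-\tfrac12|-\tfrac18\big)_+<\tfrac14\Big\},\qquad z_i=\max\{-1,\min\{1,8s_i-4\}\}.$$

Almost everywhere on $\partial E_0$, the inner product of $z$ with the outer normal equals the $\ell_1$ norm of that normal. This remains true when the interior of the face orthogonal to $(1,\dots,1)$ is replaced by a graph of small slope, and $\operatorname{div}z=0$ there. The lenses may therefore have height $ch$ in place of $h^{4/3}$.

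The proof of Theorem 4.1 then gives the lower bound $ck^{-1-1/(2(d-1))}$, which is $ck^{-3/2}$ in the plane. Thus anisotropic total variation is strictly harder for $2\le d\le7$, although the two seminorms are equivalent.

## 5 Concluding remarks

For bounded continuum signals in dimensions two to seven, with bounded data and multiplier, the optimal oracle exponent of constrained isotropic total variation reconstruction is $1+\frac2{3(d-1)}$. It doubles for regularized smooth minimization. Acceleration without strong convexity is therefore possible in this model, but under linear constraints it stops short of $\mathcal O(1/k^2)$.

Algorithm 1.1 uses exact centers and projections, and we make no claim about its running time. We also have not treated particular finite-difference discretizations. It remains open to attain these exponents with inexpensive iterations, to remove the logarithmic and $\varepsilon$ losses, and to prove the upper bound for $d\ge8$.

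## References

[1] W. Allard, On the first variation of a varifold, Ann. of Math., 95, 417-491 (1972)

[2] J. Bai, Y. Chen, Y.-H. Dai, Y. Liu, A double-accelerated proximal augmented Lagrangian method with applications in signal reconstruction, preprint

[3] A. Beck, M. Teboulle, Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems, IEEE Trans. Image Process., 18, 2419-2434 (2009)

[4] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, COLT (2020)

[5] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke, Chasing nested convex bodies nearly optimally, SODA (2020)

[6] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina, The first-order oracle complexity of Lipschitz convex optimization in nondual settings, arXiv:2609.20687 (2026)

[7] A. Chambolle, V. Duval, G. Peyré, C. Poon, Geometric properties of solutions to the total variation denoising problem, Inverse Problems, 33, 015002 (2017)

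[8] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision, 40, 120-145 (2011)

[9] T. Chan, S. Esedoglu, Aspects of total variation regularized $L^1$ function approximation, SIAM J. Appl. Math., 65, 1817-1837 (2005)

[10] K. Davidson, S. Szarek, Local operator theory, random matrices and Banach spaces, Handbook of the Geometry of Banach Spaces, Vol. I, 317-366 (2001)

[11] E. Giusti, Minimal Surfaces and Functions of Bounded Variation, Birkhäuser (1984)

[12] P. Jones, Rectifiable sets and the traveling salesman problem, Invent. Math., 102, 1-15 (1990)

[13] I. Karmarkar, L. O'Carroll, A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347 (2026)

[14] B. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, Izv. Akad. Nauk SSSR Ser. Mat., 41, 334-351 (1977)

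[15] G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, Math. Program., 149, 1-45 (2015)

[16] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910 (2026)

[17] F. Maggi, Sets of Finite Perimeter and Geometric Variational Problems, Cambridge University Press (2012)

[18] P. McMullen, Inequalities between intrinsic volumes, Monatsh. Math., 111, 47-53 (1991)

[19] J. Mourtada, Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279 (2023)

[20] Y. Nesterov, Smooth minimization of non-smooth functions, Math. Program., 103, 127-152 (2005)

[21] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program., 185, 1-35 (2021)

[22] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged), 34, 335-343 (1973)

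[23] L. Rudin, S. Osher, E. Fatemi, Nonlinear total variation based noise removal algorithms, Physica D, 60, 259-268 (1992)

[24] A. Sankar, D. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, SIAM J. Matrix Anal. Appl., 28, 446-476 (2006)

[25] W. Wu, C. Fang, Randomized matvec lower bounds for simplex-based matrix games, arXiv:2610.02095 (2026)
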